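# A Sharp Threshold for Negative Inertia in the Relaxed Forward-Backward-Forward Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
Ogwo, Izuchukwu, Shehu and Zhao proved weak convergence of a forward-backward-forward algorithm whose inertial parameters $\alpha_k$ vanish or are nondecreasing in a compact subset of $(-1,0)$. We allow all $\alpha_k\in(-1,0]$ with $\sum(1+\alpha_k)=\infty$, and keep the relaxation parameters in a compact subset of their admissible interval. In this setting we determine exactly which lower bounds on $1+\alpha_k$ guarantee weak convergence on all solvable monotone inclusions with Lipschitz forward operator. In finite dimensions no bound is needed. In Hilbert spaces, $1+\alpha_k\ge c/\sqrt k$ suffices for all such relaxation sequences, and no nonincreasing bound of smaller order does. For a given relaxation sequence, the bound can be dropped if and only if its alternating partial sums are $O(\sqrt n)$. Whenever our criterion fails, we construct inertial parameters and a linear complementarity problem over a cone in $\ell^2$ for which two different solutions are weak cluster points of the iterates.

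**Keywords** Forward-backward-forward algorithm · Negative inertia · Mean value iteration · Weak convergence · Counterexample

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\rightrightarrows H$ is maximal monotone, and $B:H\to H$ is monotone and $L$-Lipschitz. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in Mx,\qquad M:=A+B, \tag{1}$$

and write $S$ for its solution set. Tseng (2000) solved (1) by forward-backward-forward splitting. Boţ et al. (2023) studied the relaxed inertial version

$$\begin{cases} z_k=w_k+\alpha_k(w_k-w_{k-1}),\\ y_k=(I+\lambda_kA)^{-1}(z_k-\lambda_kBz_k),\\ w_{k+1}=(1-\rho_k)z_k+\rho_k\big(y_k-\lambda_k(By_k-Bz_k)\big)\end{cases} \tag{2}$$

with $\alpha_k\ge0$. Constant negative momentum has proved useful in min-max problems (Gidel et al. 2019; Shugart et al. 2026).

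Ogwo et al. (2025) added two correction terms to (2) and took $\alpha_k\in(-1,0]$. They obtained weak convergence when $\alpha_k\equiv0$ or $-1<a\le\alpha_k\le\alpha_{k+1}\le b<0$. Their relaxation parameters may vary freely within an interval.

When $\alpha_k\in(-1,0]$, the point $z_k$ is a convex combination of $w_k$ and $w_{k-1}$, so (2) is a mean value iteration in the sense of Mann (1953). The most general weak convergence theorems we know for such iterations are due to Combettes and Pennanen (2002) and Combettes and Glaudin (2017). Applied to (2), they require the convergence of every nonnegative sequence satisfying

$$a_{k+1}\le(1+\alpha_k)a_k-\alpha_ka_{k-1}. \tag{3}$$

This requirement holds if $\inf\alpha_k>-1$, but it can fail otherwise, and the theorems then give no information.

These results raise the question of how closely $\alpha_k$ may approach $-1$. For $\varepsilon_k\in[0,1]$, put

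$$\Theta(\rho,\varepsilon):=\sup_{1\le m\le n}\frac{\left|\sum_{i=m}^n(-1)^i\rho_i\right|}{\sqrt n\,\left(1+\sum_{i=m}^n\varepsilon_i\right)}. \tag{4}$$

Under Assumption 3.1 below, which includes $\sum(1+\alpha_k)=\infty$, we prove that *the bound $1+\alpha_k\ge\varepsilon_k$ guarantees weak convergence on every problem if and only if $\Theta(\rho,\varepsilon)<\infty$*. The sufficiency covers cases in which (3) has divergent nonnegative solutions. The necessity is an infinite-dimensional effect, since in finite dimensions Assumption 3.1 alone gives convergence.

Condition (4) has a simple interpretation. For $\alpha_k$ near $-1$, the odd and even iterates form two almost independent runs of Tseng's method. The numerator measures the time by which one run gets ahead of the other, and $n^{-1/2}$ is the natural scale of their speed.

Our counterexample moves a unit vector through successive blocks of coordinates at decreasing speed. This idea comes from examples of iterations that converge weakly but not strongly (Genel and Lindenstrauss 1975; Hundal 2004; see also Bauschke and Tung 2026). Here weak convergence itself fails.

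Section 2 collects the tools, and Section 3 recalls the algorithm. Section 4 proves both halves of the characterization. Section 5 evaluates it for specific parameters, and Section 6 concludes.

## 2 Preliminaries

We write $J_s:=(I+sM)^{-1}$, and $N_{\mathcal K}$ is the normal cone operator of a closed convex set $\mathcal K$. The letters $c,C$ denote positive constants that do not depend on the indices and may change from line to line.

**Lemma 2.1** (see Brezis 1973)

(i) *$M$ is maximal monotone, and its graph is sequentially closed in the weak-strong topology. The resolvents $J_s$ are nonexpansive, and $\|y-J_1y\|\le\|v\|$ whenever $v\in My$.*

(ii) *The equation $u'=J_1u-u$ has a solution on $[0,\infty)$ for every $u(0)$. The functions $\|u'(t)\|$ and $\|u(t)-x^*\|$, $x^*\in S$, are nonincreasing.*

**Lemma 2.2** (Opial 1967) *Suppose that $S\neq\emptyset$, that $\|w_k-x^*\|$ converges for each $x^*\in S$, and that $S$ contains all weak cluster points of $\{w_k\}$. Then $\{w_k\}$ converges weakly to a point of $S$.*

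Let $\gamma_k\in(0,1]$ with $\sum\gamma_k=\infty$, and set

$$\beta_k:=1-\gamma_k,\qquad \Pi_{i,k}:=\prod_{i<j<k}\beta_j,\qquad p_k:=1-\beta_k+\beta_k\beta_{k+1}-\cdots.$$

The series converges because the absolute values of its terms decrease to zero. Attouch and Cabot (2020) use the analogous weights for nonnegative inertia. For a real sequence $\{a_k\}$, write $\hat a_k:=p_ka_k+(1-p_k)a_{k-1}$.

**Lemma 2.3**

(i) *$\gamma_k\le p_k\le1$ and $p_{k-1}\ge1-p_k=\beta_kp_{k+1}$.*

(ii) *If $a_{k+1}=\gamma_ka_k+\beta_ka_{k-1}+b_k$, then $\hat a_{k+1}=\hat a_k+p_{k+1}b_k$.*

(iii) *$\sum_{i<k}\gamma_i\Pi_{i,k}^{\theta}\le1/\theta$ for $0<\theta\le1$.*

(iv) *$\sum_{k>i}p_{k+1}\gamma_k\beta_k\Pi_{i,k}^{3/2}\le2p_{i+1}$.*

*Proof* Parts (i) and (ii) follow from $p_k\in[0,1]$ and $p_k=1-\beta_kp_{k+1}$. For (iii), sum the inequalities $\theta\gamma_i\Pi_{i,k}^\theta\le\Pi_{i,k}^\theta-\Pi_{i-1,k}^\theta$. For (iv), let $q_k:=2p_k(1-p_k)$. Then

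$$q_k-\beta_k^{3/2}q_{k+1}=2\beta_kp_{k+1}\big[1-\sqrt{\beta_k}+p_{k+1}(\sqrt{\beta_k}-\beta_k)\big]\ge p_{k+1}\gamma_k\beta_k.$$

Multiply by $\Pi_{i,k}^{3/2}$ and sum over $k>i$. □

## 3 The algorithm

**Assumption 3.1**

(i) $A$ is maximal monotone, $B$ is monotone and Lipschitz, and $S\ne\emptyset$.

(ii) $\alpha_k\in(-1,0]$ and $\sum_k(1+\alpha_k)=\infty$.

(iii) $\lambda_1>0$, $\delta\in[0,1)$, $\mu\in(0,1)$, $d_k\ge0$, $\sum_kd_k<\infty$, and $0<\inf\rho_k\le\sup\rho_k<\frac2{1+\mu}$.

**Algorithm 3.2** (Ogwo et al. 2025) *Starting from $x_1,x_0,z_0,z_{-1}\in H$, compute for $k\ge1$*

$$\begin{cases} z_k=x_k+\alpha_k(x_k-x_{k-1})+\delta(1+\alpha_k)(z_{k-1}-x_k)-\alpha_k\delta(z_{k-2}-x_{k-1}),\\ y_k=(I+\lambda_kA)^{-1}(z_k-\lambda_kBz_k),\\ x_{k+1}=(1-\rho_k)z_k+\rho_k\big(y_k-\lambda_k(By_k-Bz_k)\big),\end{cases}$$

$$\lambda_{k+1}=\min\left\{\lambda_k+d_k,\ \frac{\mu\|y_k-z_k\|}{\|By_k-Bz_k\|}\right\}, \tag{5}$$

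*where the quotient is $+\infty$ if $By_k=Bz_k$.*

**Remark 3.3** Following Ogwo et al. (2025), let $w_k:=x_k+\delta(z_{k-1}-x_k)$. From now on $\gamma_k:=1+\alpha_k$, and

$$e_k:=w_k-w_{k-1},\quad h_k:=(1-\delta)\rho_k\lambda_k,\quad v_k:=\frac{z_k-y_k}{\lambda_k}+By_k-Bz_k\in My_k.$$

Then $x_{k+1}=z_k-\rho_k\lambda_kv_k$, and

$$z_k=\gamma_kw_k+\beta_kw_{k-1},\qquad w_{k+1}=z_k-h_kv_k,\qquad e_{k+1}=-\beta_ke_k-h_kv_k. \tag{6}$$

Thus Algorithm 3.2 is (2) with relaxation $(1-\delta)\rho_k$.

**Remark 3.4** The divergence of $\sum\gamma_k$ cannot be omitted. Let $A=B=0$ on $\mathbb R$, $w_1\neq w_0$, and $\alpha_k<0$ for all $k$. If $\sum\gamma_k<\infty$, then (6) gives $e_k\not\to0$.

**Remark 3.5** By (5), $\min\{\lambda_1,\mu/L\}\le\lambda_{k+1}\le\lambda_k+d_k$. Hence $\{\lambda_k\}$ and $\{1/\lambda_k\}$ have bounded variation, and $0<h_-\le h_k\le h_+$ for some constants $h_\pm$. Summation by parts shows that $\Theta(h,\varepsilon)<\infty$ if and only if $\Theta(\rho,\varepsilon)<\infty$.

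## 4 Convergence result

### 4.1 Weak convergence

Assumption 3.1 holds throughout this subsection. The first lemma is standard. It treats Tseng's step as an inexact proximal step, as in Solodov and Svaiter (1999).

**Lemma 4.1** *There is $k_0$ such that, for $k\ge k_0$, $x^*\in S$ and $\phi_k:=\|w_k-x^*\|^2$,*

$$\|z_k-y_k\|\le C\|v_k\|,\qquad 2h_k\langle z_k-y_k,v_k\rangle-h_k^2\|v_k\|^2\ge c\|v_k\|^2, \tag{7}$$

$$\phi_{k+1}\le\gamma_k\phi_k+\beta_k\phi_{k-1}-cE_k,\qquad E_k:=\gamma_k\beta_k\|e_k\|^2+\|v_k\|^2. \tag{8}$$

*All iterates are bounded, and $D_m:=\sum_{k\ge m}p_{k+1}E_k\to0$. If $L(\lambda_1+\sum d_k)\le\mu$, one can take $k_0=1$, with constants depending only on the parameters in Assumption 3.1(iii).*

*Proof* Choose $\sigma\in(\mu,1)$ with $\sup\rho_k<2/(1+\sigma)$. Since $\lambda_k/\lambda_{k+1}\to1$, (5) gives

$$\|\lambda_kv_k-(z_k-y_k)\|\le\sigma\|z_k-y_k\|$$

for large $k$. Under the additional hypothesis, this holds for all $k$, and $\lambda_{k+1}=\lambda_k+d_k$. It implies $(1-\sigma)\|z_k-y_k\|\le\lambda_k\|v_k\|\le(1+\sigma)\|z_k-y_k\|$. Squaring it then gives $\langle z_k-y_k,v_k\rangle\ge\frac{\lambda_k}{1+\sigma}\|v_k\|^2$, and (7) follows.

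Inequality (8) follows from (6), (7) and $\langle y_k-x^*,v_k\rangle\ge0$. It shows that $\max\{\phi_k,\phi_{k-1}\}$ is nonincreasing, and Lemma 2.3(ii) gives $cD_{k_0}\le\hat\phi_{k_0}$. □

**Theorem 4.2** *If $\dim H<\infty$, then $\{x_k\}$ converges to a point of $S$.*

*Proof* At least one of $p_{k-1},p_k$ is $\ge1/2$. Along the indices with $p_k\ge1/2$, we have $v_{k-1}\to0$ and $w_k-y_{k-1}\to0$. A subsequence of these $w_k$ therefore converges to some $x^*\in S$. Let $\bar\phi:=\limsup\phi_k$ for this $x^*$.

Fix $k\ge k_0$ and solve $a_{n+1}=\gamma_na_n+\beta_na_{n-1}$ from $a_{k-1}=\phi_{k-1}$, $a_k=\phi_k$. Then $\phi_n\le a_n$, $\hat a_n=\hat\phi_k$, and $|a_n-a_{n-1}|=\Pi_{k-1,n}|a_k-a_{k-1}|\to0$. Hence $\bar\phi\le\hat\phi_k$. Passing to the limit along the subsequence gives $\bar\phi\le\bar\phi/2$. So $w_k$, $z_k$ and $x_k$ tend to $x^*$. □

We next compare one step with a continuous trajectory. See Peypouquet and Sorin (2010) for this classical technique.

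**Lemma 4.3** *Let $k\ge k_0$, let $u:[0,h_k]\to H$ be Lipschitz, and put*

$$\mathcal I:=\int_0^{h_k}\|u'\|^2,\qquad \Delta:=\|w_{k+1}-u(h_k)\|^2-\|z_k-u(0)\|^2.$$

(i) *If $u'=J_1u-u$, then $\Delta\le\min\{C\mathcal I,\ C\|v_k\|^2-\mathcal I\}$.*

(ii) *If $g$ is integrable and $g-u'\in Mu$ a.e., then $\Delta\le-c\|v_k\|^2+C\mathcal I+2\int_0^{h_k}\|g\|\,\|y_k-u\|$.*

*Proof* Let $x(t):=z_k-tv_k$, so that $\Delta=-2\int\langle x-u,v_k+u'\rangle$. By (7), $\|x-y_k\|\le C\|v_k\|$ and $2\int\langle x-y_k,v_k\rangle\ge c\|v_k\|^2$.

In case (i), $-u'\in M(u+u')$. Monotonicity gives

$$\Delta\le-2\int\langle x-y_k+u',v_k+u'\rangle\le-c\|v_k\|^2+C\|v_k\|\sqrt{\mathcal I}-2\mathcal I.$$

In case (ii), $\langle y_k-u,v_k+u'-g\rangle\ge0$, so

$$\Delta\le-c\|v_k\|^2+C\|v_k\|\sqrt{\mathcal I}+2\int\|g\|\,\|y_k-u\|.$$

Young's inequality completes both cases. □

The following lemma is the main estimate. It says that an iterate whose weight $p_N$ is bounded below lies near a point where $M$ has an element of norm $o(N^{-1/2})$.

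**Lemma 4.4** *Suppose $\Theta(\rho,\gamma)<\infty$, and let $s_N:=(2+4\Theta(h,\gamma))\sqrt N$. Then*

$$p_N\|w_N-J_{s_N}w_N\|^2\to0.$$

*Proof* Fix a large $N$ and put $s:=s_N$. No constant below depends on $N$.

**Step 1: A potential on measures.** Call a triple $\xi=(x,v,a)$ *admissible* if $a\ge\|x-y\|^2+\|v\|^2$ for some $y$ with $v\in My$. By monotonicity and Young's inequality, any two admissible triples satisfy

$$f(\xi,\xi'):=\langle x-x',v-v'\rangle+a+a'\ge0.$$

Extend $f$ by integration to compactly supported probability measures $\pi$ on admissible triples. Let $\bar x(\pi),\bar v(\pi)$ be the means of $x,v$, and set

$$W(\pi):=\bar x(\pi)-s\bar v(\pi),\qquad Q(\pi):=s\int\big(\langle x-W(\pi),v\rangle+a\big)\,d\pi.$$

Expanding the inner products gives $Q(\pi)=s^2\|\bar v(\pi)\|^2+\frac s2f(\pi,\pi)\ge0$, together with

$$\langle\bar x(\nu)-\bar x(\pi),\bar v(\nu)-\bar v(\pi)\rangle=f(\nu,\pi)-\tfrac12f(\nu,\nu)-\tfrac12f(\pi,\pi)\le f(\nu,\pi), \tag{9}$$

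$$f(\xi,\pi)=Q(\pi)/s+a-s\langle\bar v(\pi),v\rangle+\langle x-W(\pi),v-\bar v(\pi)\rangle. \tag{10}$$

These identities are variants of the transportation formula of Burachik et al. (1999). Take $x=J_sW(\pi)$, $v=(W(\pi)-x)/s$ and $a=\|v\|^2$ in (10). This gives $s(s-1)\|v\|^2\le Q(\pi)$. Since $s\ge2$,

$$\|W(\pi)-J_sW(\pi)\|^2\le2Q(\pi). \tag{11}$$

**Step 2: Measures that record the past.** By (7), there is $C_0$ such that

$$\xi_k(t):=(z_k-tv_k,\ v_k,\ C_0\|v_k\|^2)$$

is admissible for $k\ge k_0$ and $0\le t\le h_k$. Write $[\xi]$ for the Dirac mass at $\xi$. Let step $k$ act on a measure $\pi$ by

$$\pi(t):=e^{-t/s}\pi+\frac1s\int_0^te^{-(t-r)/s}[\xi_k(r)]\,dr,\qquad T_k\pi:=\pi(h_k),$$

and set $\mathcal F_k(\pi):=\int_0^{h_k}f(\xi_k(t),\pi(t))\,dt\ge0$. Both $T_k$ and $\mathcal F_k$ are affine. With $x(t)=z_k-tv_k$, we have along this path

$$s\bar x'=x-\bar x,\qquad s(x-W)'=-(x-W). \tag{12}$$

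Fix $x^*\in S$. For $k=k_0-1,k_0$, let $\pi_k:=[(w_k,0,\|w_k-x^*\|^2)]$. For $k\ge k_0$, let

$$\tilde\pi_k:=\gamma_k\pi_k+\beta_k\pi_{k-1},\qquad\pi_{k+1}:=T_k\tilde\pi_k.$$

Write $Q_k:=Q(\pi_k)$, $F_k:=\mathcal F_k(\tilde\pi_k)$ and $\bar e_k:=\bar x(\pi_k)-\bar x(\pi_{k-1})$.

By (12) and induction, $W(\pi_k)=w_k$, and $W=x$ along the path from $\tilde\pi_k$ to $\pi_{k+1}$. Differentiating $Q$ along that path and using (10), with $a=C_0\|v_k\|^2$, we get

$$Q'=a-Q/s+s\langle\bar v,v_k\rangle=2a-f(\xi_k(t),\pi(t)).$$

Since $Q(\pi)+s\langle W(\pi),\bar v(\pi)\rangle$ is affine in $\pi$,

$$Q(\tilde\pi_k)=\gamma_kQ_k+\beta_kQ_{k-1}+\gamma_k\beta_k\langle e_k,\bar e_k-e_k\rangle.$$

Consequently,

$$Q_{k+1}+F_k\le\gamma_kQ_k+\beta_kQ_{k-1}+\gamma_k\beta_k\|e_k\|\,\|\bar e_k\|+C\|v_k\|^2. \tag{13}$$

Along the same path, (10) and $s\|\bar v\|\le\sqrt Q$ give $Q\le2sf+s^2\|v_k\|^2$. Also $Q_{k+1}\le Q(\pi(t))+2ah_k$. Averaging over $t$ yields

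$$Q_{k+1}\le CsF_k+Cs^2\|v_k\|^2. \tag{14}$$

**Step 3: A decomposition.** We now estimate $\bar e_k$. Fix $k_0\le m\le k\le N$. For $\tau\ge m$, define

$$\pi^\tau_{\tau-1}=\pi^\tau_\tau:=\pi_\tau,\qquad\pi^\tau_{i+1}:=T_i\pi^\tau_{i-1},\qquad F^\tau_i:=\mathcal F_i(\pi^\tau_{i-1})\quad(i\ge\tau).$$

Define $\pi_i^*$ by the same recursion, starting from $\pi^*_{m-1}=\pi_{m-1}$ and $\pi^*_m=\pi_m$. Since

$$(\pi_{i+1},\pi_i)=\gamma_i(T_i\pi_i,\pi_i)+\beta_i(T_i\pi_{i-1},\pi_i),$$

induction gives the convex combination

$$(\pi_k,\pi_{k-1})=\sum_{\tau=m}^{k-1}\gamma_\tau\Pi_{\tau,k}(\pi^\tau_k,\pi^\tau_{k-1})+\Pi_{m-1,k}(\pi_k^*,\pi_{k-1}^*). \tag{15}$$

Insert the corresponding expansion of $\pi_{i-1}$ into $F_i=\gamma_i\mathcal F_i(\pi_i)+\beta_i\mathcal F_i(\pi_{i-1})$. As $\mathcal F_i\ge0$,

$$\sum_{\tau=m}^i\gamma_\tau\Pi_{\tau,i+1}F_i^\tau\le F_i. \tag{16}$$

**Step 4: One term of the decomposition.** Fix $\tau\in[m,k-1]$ with $\Pi_{\tau,k}>0$. Concatenate the steps $\tau,\tau+2,\dots$ into one path and the steps $\tau+1,\tau+3,\dots$ into another, using only steps below $k$. Denote their triples, positions and measures by $\xi^j(t),x^j(t),\pi^j(t)$, for $j=1,2$. Number them so that their durations satisfy $t_1\ge t_2$.

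Both paths start from $(w_\tau,\pi_\tau)$. They end, in some order, at $(w_k,\pi_k^\tau)$ and $(w_{k-1},\pi^\tau_{k-1})$. The position jumps by $-\beta_\tau e_\tau$ at the start of step $\tau$, and by $\gamma_ie_i$ at the start of step $i>\tau$. Put

$$G_\tau:=\beta_\tau\|e_\tau\|+\sum_{\tau<i<k}\gamma_i\|e_i\|,\qquad Y_\tau:=\sum_{i=\tau}^{k-1}\big(\|v_i\|^2+F_i^\tau\big).$$

Let $\sigma:=\sup_{t\le t_2}\|x^1(t)-x^2(t)\|$. Between jumps, $f(\xi^1,\xi^2)\ge0$ bounds the derivative of $\|x^1-x^2\|^2$ by twice the sum of the third components of $\xi^1$ and $\xi^2$. The jumps add at most $2\sigma G_\tau$. Hence $\sigma^2\le CY_\tau+2\sigma G_\tau$, and so $\sigma\le C\sqrt{Y_\tau}+2G_\tau$. By (12),

$$\|\bar x(\pi^1(t_2))-\bar x(\pi^2(t_2))\|\le\sigma,\qquad\|x^1(t)-W(\pi^1(t))\|\le G_\tau\quad(t\le t_1).$$

Let $X$ and $Z$ be the increments of $\bar x(\pi^1(t))$ and $W(\pi^1(t))$ over $[t_2,t_1]$. Then $\|Z\|\le\|e_k\|+\sigma+2G_\tau$. Put $\ell:=t_1-t_2$ and $\theta:=1-e^{-\ell/s}$. If $\ell=0$, then $X=0$. Otherwise,

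$$\pi^1(t_1)=(1-\theta)\pi^1(t_2)+\theta\nu,\qquad\theta\nu=\frac1s\int_{t_2}^{t_1}e^{-(t_1-t)/s}[\xi^1(t)]\,dt.$$

Use (9) and the inequality $\pi^1(t)\ge e^{-\ell/s}\pi^1(t_2)$ on $[t_2,t_1]$ to obtain

$$\langle X,X-Z\rangle\le s\theta^2f(\nu,\pi^1(t_2))\le\int_{t_2}^{t_1}f(\xi^1(t),\pi^1(t_2))\,dt\le e^{\ell/s}Y_\tau.$$

Thus $\|X\|\le\|Z\|+(e^{\ell/s}Y_\tau)^{1/2}$. By the choice of $s$,

$$\ell=\Big|\sum_{i=\tau}^{k-1}(-1)^ih_i\Big|\le\frac s4\Big(2+\sum_{\tau<i<k}\gamma_i\Big),$$

so $e^{\ell/s}\le e^{1/2}\Pi_{\tau,k}^{-1/4}$. Altogether,

$$\|\bar x(\pi_k^\tau)-\bar x(\pi_{k-1}^\tau)\|\le\|e_k\|+6G_\tau+C\Pi_{\tau,k}^{-1/8}\sqrt{Y_\tau}. \tag{17}$$

**Step 5: Summation.** In the next two displays, the sums run from $m$ to $k-1$. Since $\sum_{\tau<i}\gamma_\tau\Pi_{\tau,k}\le\beta_i\Pi_{i,k}$, the Cauchy–Schwarz inequality and Lemma 2.3(iii) give

$$\Big(\sum_\tau\gamma_\tau\Pi_{\tau,k}G_\tau\Big)^2\le\Big(2\sum_i\gamma_i\beta_i\Pi_{i,k}\|e_i\|\Big)^2\le8\sum_i\Pi_{i,k}^{3/2}E_i.$$

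For $\tau\le i<k$ we have $\Pi_{\tau,k}^{3/2}\le\Pi_{\tau,i+1}\Pi_{i,k}^{3/2}$. The same tools and (16) therefore give

$$\Big(\sum_\tau\gamma_\tau\Pi_{\tau,k}^{7/8}\sqrt{Y_\tau}\Big)^2\le4\sum_\tau\gamma_\tau\Pi_{\tau,k}^{3/2}Y_\tau\le4\sum_i\Pi_{i,k}^{3/2}(E_i+F_i).$$

All the means $\bar x$ are averages of uniformly bounded points. Hence (15) and (17) imply

$$\|\bar e_k\|^2\le C\Big(\|e_k\|^2+\Pi_{m-1,k}^{3/2}+\sum_{i=m}^{k-1}\Pi_{i,k}^{3/2}(E_i+F_i)\Big).$$

For $m\le n\le N$, put $\Sigma:=\sum_{k=m}^{n-1}p_{k+1}F_k$. Lemma 2.3(iv) now gives

$$\sum_{k=m}^{n-1}p_{k+1}\gamma_k\beta_k\|\bar e_k\|^2\le C(1+\Sigma).$$

By (13) and Lemma 2.3(ii), $\hat Q_n+\Sigma\le\hat Q_m+C\sqrt{D_m(1+\Sigma)}+CD_m$. Since $D_m$ is bounded,

$$\hat Q_n+\tfrac12\Sigma\le\hat Q_m+C\sqrt{D_m}\qquad(k_0\le m\le n\le N). \tag{18}$$

Next, $\hat Q_k\le p_kQ_k+p_{k-1}Q_{k-1}$. So (14) and (18) give

$$\sum_{k=m+2}^n\hat Q_k\le Cs\hat Q_m+Cs^2\sqrt{D_m}.$$

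By (18) applied to $(k,n)$, each term on the left is at least $\hat Q_n-C\sqrt{D_m}$. Therefore

$$\hat Q_n\le C\hat Q_m/\sqrt N+C\sqrt{D_m}\qquad\text{whenever } n-m\ge N/3.$$

Since $\hat Q_{k_0}\le Cs$, one application gives $\hat Q_{\lfloor N/2\rfloor}\le C$. A second gives $\hat Q_N\le C/\sqrt N+C\sqrt{D_{\lfloor N/2\rfloor}}$. The lemma follows from (11). □

**Theorem 4.5** *Let Assumption 3.1 hold, and suppose $\Theta(\rho,\gamma)<\infty$, where $\gamma_k=1+\alpha_k$. Then the sequence $\{x_k\}$ of Algorithm 3.2 converges weakly to a point of $S$.*

*Proof* We first show that $e_k\to0$. Suppose that $\limsup\|e_k\|=2\eta>0$, and let $N\to\infty$ along indices with $\|e_N\|\to2\eta$. Let $K<N$ be the largest index such that

$$\|e_K\|<\eta\qquad\text{or}\qquad\Gamma:=\sum_{k=K}^{N-1}\gamma_k\ge1.$$

Then $K\to\infty$, $\Gamma\le2$, and $\|e_k\|\ge\eta$ for $K<k\le N$. All $o(1)$ terms below are uniform in $k$ and $t$.

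By (6), $\gamma_k\|e_{k+1}\|^2\le CE_k$, so $\sum_{k=K}^{N-1}p_{k+1}\gamma_k=o(1)$. One of $p_{N-1},p_N$ is at least $1/2$, and $p_{k-1}\ge p_{k+1}-p_{k+1}\gamma_k$. Hence $p_k\ge1/3$ for all $k\in[K-1,N]$ of one parity. Call these indices *heavy*. The sum of $\gamma_k+\|v_k\|^2$ over the steps $k\in[K,N-1]$ with $k+1$ heavy is $o(1)$.

Let $K'\in\{K-1,K\}$ be heavy, and solve $u'=J_1u-u$ with $u(0)=J_{s_{K'}}w_{K'}$. By Lemmas 2.1 and 4.4, $u$ is uniformly bounded, $\|u(0)-w_{K'}\|=o(1)$, and $K\|u'(0)\|^2=o(1)$. Define

$$t_{K-1}=t_K:=0,\qquad t_{k+1}:=t_{k-1}+h_k,\qquad\chi_k:=\|w_k-u(t_k)\|^2.$$

Then $ck\le K+t_k\le Ck$, and convexity gives

$$\|z_k-u(t_{k-1})\|^2\le\beta_k\chi_{k-1}+\gamma_k\|w_k-u(t_{k-1})\|^2. \tag{19}$$

When $k+1$ is heavy, we use (19) and Lemma 4.3(i) in the form

$$\chi_{k+1}+\int_{t_{k-1}}^{t_{k+1}}\|u'\|^2\le\chi_{k-1}+C(\gamma_k+\|v_k\|^2).$$

Thus $\chi_k=o(1)$ at heavy indices, and $\int_0^T\|u'\|^2=o(1)$, where $T$ is the time of the last heavy index. Since $\|u'\|$ is nonincreasing,

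$$(K+t)\|u'(t)\|^2\le K\|u'(0)\|^2+\int_0^t\|u'\|^2. \tag{20}$$

Let $T^*:=\max\{t_{N-1},t_N\}\le C(K+T)$. By (20) at $t=T$, also $\int_T^{T^*}\|u'\|^2=o(1)$. Hence both sides of (20) are $o(1)$ on $[0,T^*]$. Moreover, $\Gamma\le2$ gives

$$|t_k-t_{k-1}|=\Big|\sum_{i=K}^{k-1}(-1)^ih_i\Big|\le C\sqrt k.$$

It follows that $\|u(t_k)-u(t_{k-1})\|=o(1)$ for $K\le k\le N$.

For the remaining steps, $k$ is heavy. Now (19) and the other bound in Lemma 4.3(i) give

$$\chi_{k+1}\le\beta_k\chi_{k-1}+\gamma_k\,o(1)+C\int_{t_{k-1}}^{t_{k+1}}\|u'\|^2.$$

This recursion starts from a value at most $\|e_K\|^2+o(1)$, and the product of its factors $\beta_k$ is at most $e^{-\Gamma+o(1)}$. Therefore

$$\|e_N\|^2\le e^{-\Gamma}\|e_K\|^2+o(1).$$

By the choice of $K$, this gives $4\eta^2\le\max\{\eta^2,4\eta^2/e\}$, a contradiction.

So $e_k\to0$. By (6) and (7), the vectors $v_k$, $y_k-w_k$ and $x_k-w_k$ also tend to zero. Lemma 2.1(i) places every weak cluster point in $S$. For each $x^*\in S$, $\hat\phi_k$ is eventually nonincreasing and $\phi_k-\hat\phi_k\to0$. Lemma 2.2 completes the proof. □

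**Remark 4.6** If $\liminf p_k=0$, then (3) has a divergent nonnegative solution. To obtain one, start from the constant $1$, follow (3) with equality, and subtract $1/2$ at widely spaced indices $k_j$ with $\sum p_{k_j}<1/2$. Each subtraction lowers the eventual limit by only $p_{k_j}/2$.

For instance, let $\gamma_k=1$ for even $k$ and $\gamma_k=k^{-1/2}$ for odd $k$. Then $p_k=\gamma_k$, so the hypothesis of Combettes and Glaudin (2017) fails. Theorem 4.5 still applies to every admissible $\{\rho_k\}$.

### 4.2 Failure of weak convergence

**Theorem 4.7** *Fix parameters satisfying Assumption 3.1(iii), and let $\varepsilon_k\in[0,1]$ satisfy $\Theta(\rho,\varepsilon)=\infty$. Then there exist*

- *$\alpha_k\in(-1,0]$ with $1+\alpha_k\ge\varepsilon_k$ for all $k$ and $\alpha_k=0$ infinitely often,*
- *a closed convex cone $\mathcal K\subset\ell^2$ and a compact skew-symmetric linear operator $B$,*

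*such that, with $A=N_{\mathcal K}$ and suitable $x_1=x_0=z_0=z_{-1}$, the sequence $\{x_k\}$ of Algorithm 3.2 has two different weak cluster points in $S$.*

*Proof* We let the odd and even iterates drift apart along a curve, and then average them once. The average later meets a constraint that the curve satisfies, and is pushed in a fixed direction $\mathbf o$.

**Step 1: Choice of intervals.** Put $\lambda_k:=\lambda_1+\sum_{i<k}d_i$ and define $h_k$ accordingly. These will be the actual stepsizes. By summation by parts, $\Theta(h,\varepsilon)=\infty$. For every $R\ge1$, there are integers $a'\ge a\ge R$ with

$$\sum_{i=a}^{a'}\varepsilon_i\le\frac1R,\qquad\Big|\sum_{i=a}^{a'}(-1)^ih_i\Big|\ge R\sqrt{a'}. \tag{21}$$

Indeed, remove the indices below $R$ from any interval $[m,n]$. The rest splits greedily into at most $1+R\sum_m^n\varepsilon_i$ possibly empty intervals satisfying the first inequality, each followed by at most one index. If (21) never held, $\Theta(h,\varepsilon)$ would be finite.

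Let $R$ be large. Let $b>a$ be the first index for which

$$\ell:=\Big|\sum_{i=a}^{b-1}(-1)^ih_i\Big|\ge R^{1/4}\sqrt b,$$

and put $N:=b+2\lceil\ell/h_-\rceil$. Then $b\le a'+1$, $\ell\le R^{1/4}\sqrt b+h_+$, and $h_+(a'-b+1)\ge R\sqrt{a'}-\ell$. Consequently,

$$N\le\min\{a',2b\},\qquad\ell/b\le CR^{-1/4},\qquad b/\ell^2\le R^{-1/2}. \tag{22}$$

**Step 2: The inertial parameters.** Set $N_0:=1$. For $j\ge1$, apply Step 1 with some $R_j\ge2N_{j-1}$, and let stage $j$ consist of the steps $N_{j-1}\le k<N_j$. We omit the stage index when it is clear. All constants will be independent of $\{R_j\}$, which we take large and rapidly increasing.

Set $\gamma_k=1$ for $N_{j-1}\le k\le a$, and $\gamma_b=1/2$. For the other steps of the stage, set $\gamma_k=\max\{\varepsilon_k,2^{-k}\}$. These last values sum to at most $2/R$.

Call $b,b+2,\dots,N_j-2$ the *side steps*, and the others the *main steps*. Start a clock at $t_{N_{j-1}}=0$. Put $t_{k+1}=t_k+h_k$ for $k\le a$, and $t_{k+1}=t_{k-1}+h_k$ for the other main steps. With $T:=\max\{t_{b-1},t_b\}$, we have

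$$|t_b-t_{b-1}|=\ell,\qquad cb\le T\le Cb,\qquad t_{N_j}\ge t_b+\ell\ge T.$$

Define $\omega:=\pi/(2T)$, $\vartheta:=\omega\ell$, $n:=\lfloor\vartheta^{-2}\rfloor$ and $r:=\omega\sqrt n$. By (22),

$$\vartheta\le CR^{-1/4},\qquad r\le1/\ell\le R^{-3/4},\qquad\omega n+r^2N_j\le CR^{-1/2}. \tag{23}$$

In particular, we may assume that $n\ge3$.

**Step 3: The operators.** Label an orthonormal basis of $\ell^2$ as $\mathbf o$ and $\mathbf f_i^j$, for $j\ge1$ and $0\le i\le n_j$. The labels denote distinct vectors, except that $\mathbf f^j_0=\mathbf f^{j+1}_{n_{j+1}}$. In block $j$, define

$$U(\psi):=\sum_{i=0}^nU_i(\psi)\mathbf f_i,\qquad U_i(\psi):=\binom ni^{1/2}\sin^i\psi\,\cos^{n-i}\psi,$$

$$G_jx:=\sum_{i=1}^n\sqrt{i(n-i+1)}\,\big(\langle x,\mathbf f_{i-1}\rangle\mathbf f_i-\langle x,\mathbf f_i\rangle\mathbf f_{i-1}\big).$$

These are the coefficients of the state transfer chain of Christandl et al. (2004). The operator $G_j$ is skew-symmetric, with $\|G_j\|\le n+1$. Differentiation gives $U'=G_jU$. Hence $\|U\|=1$ and $\|U'\|=\|G_j\mathbf f_0\|=\sqrt n$.

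With $\kappa:=10^{-3}$, let

$$B:=\sum_j\omega_jG_j,$$

$$\mathcal K:=\big\{x:\ \langle x,\mathbf f_1^j\rangle\ge0\ \text{ and }\ \langle x,\mathbf o\rangle\ge\kappa\langle x,\mathbf f_2^j-40\mathbf f_1^j\rangle\ \text{ for all }j\big\}.$$

By (23), we can arrange that the series converges in norm and that $\|B\|(\lambda_1+\sum d_k)\le\mu$. Then $B$ is compact, (5) produces the stepsizes of Step 1, and $k_0=1$ in Lemma 4.1. Also $0\in S$.

**Step 4: Two reference curves.** In stage $j$, consider

$$u(t):=\tfrac\kappa{20}\mathbf o+U\big(\omega\max\{T-t,0\}\big),\qquad t\ge0,$$

$$\tilde u(t):=\kappa\mathbf o+\tfrac12\big(U(\vartheta-\omega t)+U(-\omega t)\big),\qquad0\le t\le\ell/2.$$

Both are $r$-Lipschitz. We check that they lie in $\mathcal K$; only the constraints of block $j$ need attention.

For $\psi\in[0,\pi/2]$, all $U_i$ are nonnegative. If $U_2>40U_1$, then $0<\psi<\pi/2$ and

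$$\frac{U_3}{U_2}=\sqrt{\frac{2(n-2)}{3(n-1)}}\,\frac{U_2}{U_1}\ge20,$$

so $U_2\le1/20$. Thus $U_2-40U_1\le1/20$ in all cases, and $u(t)\in\mathcal K$.

The function $U_1$ is odd and increasing on $[0,n^{-1/2}]$, and $0\le\omega t\le\vartheta-\omega t\le n^{-1/2}$ for $t\le\ell/2$. Hence $\langle\tilde u,\mathbf f_1\rangle\ge0$. Since $\langle\tilde u,\mathbf f_2\rangle\le1$, we get $\tilde u(t)\in\mathcal K$. Both curves also have a nonnegative $\mathbf f_n$-coordinate.

At a point $x$ of either curve,

$$Bx=\omega_jG_jx+r_{j-1}\langle x,\mathbf f_n^j\rangle\mathbf f_1^{j-1}+g,\qquad\|g\|\le r_{j+1},$$

where the middle term is absent for $j=1$. That term can be cancelled by a normal vector, because $-\mathbf f_1^{j-1}\in N_{\mathcal K}(x)$. At $x=u(t)$ with $t\ge T$, the first term equals $r_j\mathbf f_1^j$ and can be cancelled in the same way. Both curves therefore satisfy the hypothesis of Lemma 4.3(ii), with $\|g\|\le r_{j+1}$.

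Finally, $n\to\infty$ and $n\vartheta^2\to1$ as $j\to\infty$, so

$$\langle\tilde u(\ell/2),\mathbf f_2-40\mathbf f_1\rangle=U_2(\vartheta/2)\longrightarrow\frac{e^{-1/8}}{4\sqrt2}>0.15. \tag{24}$$

**Step 5: The main steps.** Take all starting points equal to $u(0)$ of stage 1. By Lemma 4.1, $\|w_k\|\le2$ and $\|y_k\|\le C$. At a main step, either $z_k=w_k$, or $k>a$ and $\|z_k-w_{k-1}\|\le4\gamma_k$.

By Lemma 4.3(ii), a main step increases the squared distance to the corresponding point of $u$ by at most $C(r_j^2+r_{j+1})$, plus $C\gamma_k$ if $k>a$. By (23), the total over stage $j$ is at most

$$C\big(R_j^{-1/2}+N_jR_{j+1}^{-3/4}\big). \tag{25}$$

The point $u(t_{N_j})$ of stage $j$ is the point $u(0)$ of stage $j+1$. Choose the $R_j$ successively so that the quantities (25) sum to at most $(\kappa/100)^2$. Then $\|w_k-u(t_k)\|\le\kappa/100$ whenever $t_k$ is defined. In particular,

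$$\langle w_{N_j},\mathbf o\rangle\le0.06\,\kappa. \tag{26}$$

Since $p_{N_j}=\gamma_{N_j}=1$, Lemma 4.1 also gives $v_{N_j-1}\to0$.

**Step 6: The side steps.** We have $z_b=\frac12(w_b+w_{b-1})$ and $\{t_{b-1},t_b\}=\{T-\ell,T\}$. Thus $\|z_b-\tilde u(0)\|\le0.96\,\kappa$.

Run a new clock from zero along the side steps, whose total duration is at least $\ell$. Consider those that end by time $\ell/2$, and apply Lemma 4.3(ii) with $\tilde u$. The errors again sum to at most (25). Hence $\sum\|v_k\|^2\le C$ over these steps, and each $z_k$ lies within $0.96\,\kappa+o(1)$ of the value of $\tilde u$ at the start of its step.

Among the last $\lfloor\sqrt\ell\rfloor$ of these steps, choose $i_j$ with the smallest $\|v_{i_j}\|$. Then $v_{i_j}\to0$, and step $i_j$ starts at time $\ell/2-O(\sqrt\ell)$. By (7) and $r\le1/\ell$, we have $\|y_{i_j}-\tilde u(\ell/2)\|\le\kappa$ for large $j$. But $y_{i_j}\in\mathcal K$, so (24) yields

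$$\langle y_{i_j},\mathbf o\rangle\ge\kappa(0.15-41\kappa)>0.1\,\kappa. \tag{27}$$

Both $x_{k+1}-y_k$ and $w_{k+1}-y_k$ are $O(\|v_k\|)$. By Lemma 2.1(i), the bounded sequences $\{x_{N_j}\}$ and $\{x_{i_j+1}\}$ have weak cluster points in $S$. These differ by (26) and (27). □

Since $\Theta(\rho,\cdot)$ is nonincreasing, Theorems 4.5 and 4.7 give the characterization.

**Theorem 4.8** *Fix parameters satisfying Assumption 3.1(iii) and a sequence $\varepsilon_k\in[0,1]$. The following are equivalent.*

(a) *Algorithm 3.2 converges weakly to a solution for every Hilbert space, every problem satisfying Assumption 3.1(i), all starting points, and every $\{\alpha_k\}$ satisfying Assumption 3.1(ii) and $1+\alpha_k\ge\varepsilon_k$.*

(b) *$\Theta(\rho,\varepsilon)<\infty$.*

**Remark 4.9** The proof of Theorem 4.7 is unchanged if the algorithm is applied to the pair $(N_{\mathcal K}+B,\,0)$. Theorem 4.8 therefore also holds for the relaxed inertial proximal point algorithm, which is the case of a zero forward operator.

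## 5 Examples

The parameters below are subject to Assumption 3.1.

**Example 5.1** (Arbitrary relaxation) Let $\{\varepsilon_k\}$ be nonincreasing. The bound $1+\alpha_k\ge\varepsilon_k$ guarantees weak convergence for all admissible $\{\rho_k\}$ if and only if

$$\inf_k\sqrt k\,\varepsilon_k>0.$$

If this holds, the denominator in (4) is at least $c(n-m+1)$. Otherwise, take any nonconstant 2-periodic $\{\rho_k\}$ and $n=2m$. For large $m$, the quotient in (4) is at least $c/(m^{-1/2}+\sqrt m\,\varepsilon_m)$, which is unbounded.

In particular, the bound $1+\alpha_k\ge(k+1)^{-b}$ suffices in Hilbert spaces exactly for $b\le1/2$. In finite dimensions it suffices for all $b\le1$, by Theorem 4.2. Remark 3.4 shows that this second exponent is also sharp.

**Example 5.2** (No lower bound) Take $\varepsilon_k\equiv0$. The condition $\sum(1+\alpha_k)=\infty$ alone guarantees weak convergence if and only if

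$$\sum_{i=1}^n(-1)^i\rho_i=O(\sqrt n).$$

- It holds for monotone $\{\rho_k\}$, and more generally whenever $\sum(\rho_{k+1}-\rho_k)^2<\infty$. To see this, pair consecutive terms and apply the Cauchy–Schwarz inequality.
- For periodic $\{\rho_k\}$, it holds exactly when the odd and even terms have the same mean. This is always true for an odd period and never true for a nonconstant sequence of period two.
- It fails for almost every realization of a nondegenerate i.i.d. sequence, by the law of the iterated logarithm.

**Example 5.3** (Decaying oscillations) Let $\rho_k=\rho+\rho'(-1)^kk^{-a}$ with $\rho'\ne0$ and $a\ge0$. Let $\varepsilon_k=(k+1)^{-b}$ with $0\le b\le1$. The numerator in (4) is $|\rho'|\sum_{i=m}^ni^{-a}+O(1)$. Termwise comparison shows that $\Theta<\infty$ if $b\le a+1/2$. If $b>a+1/2$, the choice $n=2m$ gives $\Theta=\infty$.

## 6 Conclusion

Under Assumption 3.1, we determined all lower bounds on nonpositive inertia that guarantee weak convergence of the algorithm of Ogwo et al. (2025). For unrestricted admissible relaxation, the critical distance from $-1$ has order $k^{-1/2}$. Beyond it, there are parameter sequences that converge on every finite-dimensional problem and fail to converge weakly in $\ell^2$.

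Theorem 4.8 concerns all inertial sequences above a given bound. It does not assert that $\Theta(\rho,\gamma)<\infty$ is necessary for each individual pair of sequences. We leave open the criterion for individual pairs, and the extension to averages of more than two iterates.
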